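\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\qed}{\hfill $\square$}

\newcommand{\Xs}{\mathbb{X}}
\newcommand{\Us}{\mathbb{U}}
\newcommand{\Ws}{\mathbb{W}}
\newcommand{\Vs}{\mathbb{V}}
\newcommand{\Ys}{\mathbb{Y}}
\newcommand{\Nn}{\mathbb{N}}
\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{Nonlinear State Estimation: The Value of A Priori Knowledge about the Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under incremental input-output-to-state stability (i-IOSS), time-discounted full information estimation (FIE) converges for all vanishing disturbances without a priori knowledge about them.
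We ask what such knowledge is worth when no detectability condition is imposed.
We consider continuous discrete-time systems on proper metric spaces, arbitrary causal estimators, and the worst-case asymptotic estimation error.
Knowing the amplitude of the disturbances improves this error by at most a factor of two, and this factor is attained.
Knowing their decay rate can be indispensable: a real-analytic system on a compact set has a convergent estimator for every given vanishing disturbance bound, but none for all vanishing disturbances.
Our main result determines, among the Borel classes of vanishing disturbances that are closed under eventual domination, those on which no system shows this gap.
They are the classes on which some sequence of continuous cost functions remains bounded, where boundedness of the costs forces decay.
If the class is also invariant under permutations of time, the condition is summability with respect to a single $\Kc$-function.
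Finally, if the state and input sets are compact and the process disturbance acts in every direction, convergence never requires knowledge of the decay rate, and an explicit FIE scheme converges whenever any estimator does.
\end{abstract}

\begin{keyword}
Full information estimation \sep Convergent disturbances \sep A priori knowledge \sep Nonlinear systems \sep Detectability
\end{keyword}

\end{frontmatter}

\section{Introduction} \label{sec:intro}

The designer of a state estimator usually has a model of the plant, but only a vague idea of how large the disturbances are and how fast they die out.
Estimators that need neither piece of information are therefore attractive.
In optimization-based schemes such as full information estimation (FIE) and moving horizon estimation (MHE), this information can enter through constraints on the estimated disturbances or through the stage cost.
A considerable part of the stability theory of these schemes can be read as an effort to remove it.

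The classical convergence proof for FIE requires a stage cost that is summable along the actual disturbance, see~\cite{RawlingsJi}.
Every vanishing disturbance admits such a stage cost, but no stage cost serves all of them.
The schemes in~\cite{HuXieYou,JiEtAl} handle bounded disturbances, and their convergence results for FIE use the a priori information that the disturbances vanish.
For MHE, convergence without this information is shown in~\cite{Mueller} under a strengthened detectability condition, and FIE is treated in~\cite{AllanRawlings} under an additional stabilizability condition.
Kn\"ufer and M\"uller~\cite{KM} prove that FIE with a time-discounted cost is robustly globally asymptotically stable (RGAS) for general systems on metric spaces.
Their estimator converges for every vanishing disturbance and uses no knowledge about it.
Related results can be found in~\cite{Hu,SchillerEtAl}.

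All of these works assume incremental input-output-to-state stability (i-IOSS), which goes back to~\cite{SontagWang}.
This property characterizes the existence of robustly stable estimators, see~\cite{AllanRawlingsTeel,KM} and the extension to functional estimation in~\cite{MuntwilerEtAl}.
It is, however, not necessary for convergence (see Remark~\ref{rem:deadzone}).
The convergence statement of~\cite{KM} thus raises a question that, to the best of our knowledge, has not been asked.
\emph{Was a priori knowledge only an artifact of the earlier proofs, or can an informed estimator achieve something that no uninformed estimator can?}
For static ill-posed problems, the noise level is known to be indispensable~\cite{Bakushinskii}.

We answer this question for continuous systems on proper metric spaces, in terms of the worst-case asymptotic error and without any detectability assumption.
First, the amplitude of the disturbances is worth at most a factor of two, and this factor is sharp (Theorem~\ref{thm:amplitude}).
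Second, the decay rate can decide whether a convergent estimator exists (Example~\ref{ex:compact}).
Our main result, Theorem~\ref{thm:main}, locates this effect among the Borel classes of vanishing disturbances that are closed under eventual domination.
It characterizes the classes on which the knowledge can be dropped for every system that is estimable under each known vanishing bound, and it shows that a single three-dimensional system decides the matter for all classes.
For permutation-invariant classes, the condition is exactly the summability of the classical FIE theory (Corollary~\ref{cor:symmetric}).
Third, for compact state and input sets and process disturbances that act in every direction, we give an FIE scheme that converges for all vanishing disturbances whenever informed estimators can converge (Theorem~\ref{thm:FIE}).
The estimators in Theorems~\ref{thm:amplitude} and~\ref{thm:main} are obtained nonconstructively, so these two theorems describe limits of performance and do not provide algorithms.

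Section~\ref{sec:setup} introduces the setting and two tools for constructing estimators.
Unknown amplitudes are treated in Section~\ref{sec:amplitude} and unknown decay rates in Section~\ref{sec:rate}.
Section~\ref{sec:FIE} contains the FIE scheme, and Section~\ref{sec:conclusions} closes with some open points.

\section{Preliminaries and Setup} \label{sec:setup}

We adopt the system class of~\cite{KM},
\begin{align}
  x(t+1) &= f(x(t),u(t),w(t)), \label{eq:sys}\\
  y(t) &= h(x(t),u(t),v(t)), \label{eq:out}
\end{align}
with $t\in\Nn=\{0,1,\dots\}$.
The state $x$, the known input $u$, the unknown disturbances $w,v$, and the output $y$ take values in nonempty metric spaces $\Xs,\Us,\Ws,\Vs,\Ys$.
All metrics are written $|\cdot,\cdot|$.
The spaces $\Ws$ and $\Vs$ contain nominal elements $0$, and $|\cdot|:=|\cdot,0|$.
We fix a prior $\bar x\in\Xs$.
As usual, $\Kc$ is the set of continuous, strictly increasing functions $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$.
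The following assumption is in force for every system in this paper.

\begin{assum} \label{ass:standing}
The maps $f$ and $h$ are continuous.
The spaces $\Xs$, $\Ws$, and $\Vs$ are proper, i.e., their closed bounded subsets are compact.
\end{assum}

Closed subsets of Euclidean spaces are proper.
A solution is a tuple $\xi=\{x_\xi,u_\xi,w_\xi,v_\xi,y_\xi\}$ that satisfies \eqref{eq:sys}-\eqref{eq:out} on $\Nn$.
Its disturbance magnitude and its data record of length $t$ are
\begin{align*}
  a_\xi(t) &:= \max\{|w_\xi(t)|,|v_\xi(t)|\},\\
  D_t(\xi) &:= (u_\xi(j),y_\xi(j))_{0\le j<t}.
\end{align*}
We write $\xi\sim_t\eta$ if $D_t(\xi)=D_t(\eta)$, and $\xi\sim_\infty\eta$ if this holds for all $t$.
Two solutions have an \emph{$\epsilon$-conflict at $t$} if $\xi\sim_t\eta$ and $|x_\xi(t),x_\eta(t)|>\epsilon$.

\begin{defn}[Asymptotic Error] \label{defn:error}
An estimator is a map $E$ from finite data records to $\Xs$.
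For a solution $\xi$ and a set $\Omega$ of solutions, let
\begin{align*}
  \err(E,\xi) &:= \limsup_{t\to\infty}|x_\xi(t),E(D_t(\xi))|,\\
  e(\Omega) &:= \inf_E\,\sup_{\xi\in\Omega}\,\err(E,\xi)\in[0,\infty].
\end{align*}
The estimator converges on $\Omega$ if $\err(E,\xi)=0$ for all $\xi\in\Omega$.
\end{defn}

A priori knowledge is modeled by a known bound on the disturbance magnitude.
We equip $[0,\infty)^{\Nn}$ with the product topology and write $c_0$ for the subset of sequences that tend to zero.

\begin{defn}[Envelopes and Classes] \label{defn:class}
For an envelope $\rho\in[0,\infty)^{\Nn}$, let $\Sigma(\rho)$ be the set of solutions with $a_\xi(t)\le\rho(t)$ for all $t$.
A disturbance class is a nonempty set $\Dc\subseteq c_0$ that is closed under eventual domination, i.e., $b\in\Dc$ and $0\le a(t)\le b(t)$ for all large $t$ imply $a\in\Dc$ for $a\in[0,\infty)^{\Nn}$.
Let $\Sigma(\Dc)$ be the set of solutions with $a_\xi\in\Dc$.
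We abbreviate $e(\rho):=e(\Sigma(\rho))$ and $e(\Dc):=e(\Sigma(\Dc))$.
\end{defn}

Besides $c_0$ itself, the main examples are the summable classes
\begin{align*}
  \Dc_\sigma := \Big\{a\in[0,\infty)^{\Nn} : \sum_{t=0}^\infty\sigma(a(t))<\infty\Big\},\quad\sigma\in\Kc.
\end{align*}

Our first tool merges countably many estimators.
It combines the intersection of confidence sets, familiar from Lepski's method~\cite{Lepski}, with the elimination of refuted hypotheses as in~\cite{Gold}.
Let estimators $E_i$ and radii $r_i>0$, $i\in\Nn$, be given.
Suppose that each data record determines a set of \emph{active} indices, and that this set can only shrink when the record is extended.
An index \emph{survives} along $\xi$ if it is active for all $D_t(\xi)$.

\begin{lem} \label{lem:merge}
There is an estimator $E$ with the following property.
Let $\xi$ be a solution such that, for every finite set $I$ of indices surviving along $\xi$, some $\eta\sim_\infty\xi$ satisfies $\err(E_i,\eta)<r_i$ for all $i\in I$.
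Then
\begin{align} \label{eq:merge}
  \err(E,\xi)\le r_i+\err(E_i,\xi)
\end{align}
for all surviving $i$.
In particular, $e(\Omega)=0$ implies that some estimator converges on $\Omega$.
\end{lem}

\textbf{Proof:}
For a record $D$ of length $t$, let $M(D)$ be the largest $M\le t$ such that the closed balls with centers $E_i(D)$ and radii $r_i$, for active $i<M$, have a common point.
Let $E(D)$ be such a point.

Fix $M$, and choose $\eta$ for the set of surviving indices below $M$.
For large $t$, these are exactly the active indices below $M$, and $x_\eta(t)$ lies in all their balls.
Hence $M(D_t(\xi))\to\infty$, and the triangle inequality gives~\eqref{eq:merge}.
For the last claim, take $r_i=2^{-i}$, choose $E_i$ with error below $r_i$ on $\Omega$, keep all indices active, and use $\eta=\xi$.
\qed

The second tool describes the only obstruction to a small asymptotic error.
Let $P$ be a complete separable metric space with a continuous map $p\mapsto(x(0),w,v)$ into the product space $\Xs\times\Ws^{\Nn}\times\Vs^{\Nn}$.
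Each element of $\Omega_P:=P\times\Us^{\Nn}$ determines a solution, and we use the notation for solutions for these elements as well.
For $\xi=(p,u)$ and $\xi'=(p',u')$, define the metric
\begin{align} \label{eq:metric}
  |\xi,\xi'| := \max\big\{|p,p'|,\,2^{-\sup\{t\,:\,\xi\sim_t\xi'\}}\big\}.
\end{align}
Then $D_t$ is locally constant, and $x_\xi(t)$ and $a_\xi(t)$ are continuous in $\xi$.
The space $\Omega_P$ is complete.
Indeed, along a Cauchy sequence the parameters converge to some $p$, and each $D_t$ is eventually constant.
This defines limit data $(u,y)$, and $(p,u)$ has the output $y$ by continuity of $f$ and $h$.

\begin{defn}[Deceptive Set] \label{defn:deceptive}
A nonempty closed set $S\subseteq\Omega_P$ is $\epsilon$-deceptive if every nonempty relatively open $O\subseteq S$ has a decoy.
A decoy for $O$ is an $\eta\in\Omega_P$ such that, for infinitely many $t$, some member of $O$ has an $\epsilon$-conflict with $\eta$ at $t$.
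\end{defn}

The decoy need not belong to $S$, and the member of $O$ may change with $t$.

\begin{prop} \label{prop:decoy}
Let $\epsilon>0$.
If $\Omega_P$ contains no $\epsilon$-deceptive set, then $e(\Omega_P)\le\epsilon$.
Otherwise, $e(\Omega_P)\ge\epsilon/2$.
\end{prop}

\textbf{Proof:}
A \emph{partial estimator} $G$ maps some set of data records to $\Xs$.
It is \emph{safe} if, for each $\eta\in\Omega_P$, there are only finitely many $t$ for which $G(D_t(\eta))$ is defined and farther than $\epsilon$ from $x_\eta(t)$.
It \emph{covers} $\xi$ if $G(D_t(\xi))$ is defined for all large $t$.
A subset of $\Omega_P$ is \emph{small} if there are countably many safe partial estimators such that each of its members is covered by one of them.

Fix a countable base of $P$.
A \emph{cell of type $(n,B)$} is a set
\begin{align*}
  Q=\{\xi=(p,u) : p\in B,\ D_n(\xi)=D\},
\end{align*}
where $B$ is in the base and $D$ is a record of length $n$.
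The cells form a base of $\Omega_P$.
Let $Z$ be the union of all small cells.

We claim that $Z$ is small, although there may be uncountably many cells.
For each small cell $Q$, choose safe partial estimators $G_{Q,i}$, $i\in\Nn$, that witness its smallness.
Define $G_{n,B,i}$ on records of length at least $n$ as follows.
The first $n$ entries of the record determine a cell $Q$ of type $(n,B)$.
If $Q$ is small, apply $G_{Q,i}$ where it is defined, and otherwise leave $G_{n,B,i}$ undefined.
Along any $\eta$, only one $Q$ occurs, so $G_{n,B,i}$ is safe.
These countably many partial estimators prove the claim.

Suppose that the closed set $S:=\Omega_P\setminus Z$ is nonempty, and let $O\subseteq S$ be nonempty and relatively open.
Choose a cell $Q$ with $\emptyset\ne Q\cap S\subseteq O$.
For each $t$ and each record of length $t$ produced by a member of $Q\cap S$, let $G$ return the state at time $t$ of one such member.
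Then $G$ covers all members of $Q\cap S$.
If $G$ were safe, then $Q\subseteq(Q\cap S)\cup Z$ would be small, which contradicts $Q\cap S\neq\emptyset$.
Any $\eta$ that violates the safety of $G$ is a decoy for $O$.
Thus $S$ is $\epsilon$-deceptive.

If there is no $\epsilon$-deceptive set, then $\Omega_P=Z$ is therefore small, as witnessed by some $G_0,G_1,\dots$.
Let $E$ apply the first $G_i$ that is defined on the given record, and return $\bar x$ if there is none.
If $G_j$ covers $\xi$, then $E$ eventually uses only $G_0,\dots,G_j$ along $\xi$.
These are safe, so $\err(E,\xi)\le\epsilon$.

Conversely, let $S$ be $\epsilon$-deceptive and suppose that $\err(E,\xi)<\epsilon/2$ for all $\xi\in\Omega_P$.
For $T\in\Nn$, the set of all $\xi\in S$ whose error is at most $\epsilon/2$ at all times $t\ge T$ is closed, and these sets cover $S$.
By Baire's theorem, one of them contains a nonempty relatively open set $O$.
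A decoy for $O$ also has error at most $\epsilon/2$ at all large times, which rules out late $\epsilon$-conflicts with members of $O$.
This is a contradiction.
\qed

\begin{rem} \label{rem:decoy}
The removal of small open sets is the standard method for Hurewicz-type dichotomies.
The above version is modeled on Todor\v{c}evi\'c's theorem on analytic gaps~\cite{Todorcevic} and is adapted to uncountable data alphabets and to estimates in a metric space.
One admissible choice of $P$ consists of all initial states and vanishing disturbances, with the supremum metric on the latter.
For this choice, Lemma~\ref{lem:merge} and Proposition~\ref{prop:decoy} show that some estimator converges on $\Sigma(c_0)$ if and only if there is no $\epsilon$-deceptive set for any $\epsilon>0$.
\end{rem}

\section{Estimation with Unknown Amplitude} \label{sec:amplitude}

Suppose the disturbances obey an envelope $\delta\rho$ with known shape $\rho$ and unknown amplitude $\delta$.
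The case $\rho\equiv1$ describes bounded disturbances.
We compare one uninformed estimator with the best informed estimators for all amplitudes at once.

\begin{thm}[Value of the Amplitude] \label{thm:amplitude}
For every system and every envelope $\rho$, there is an estimator $E$ with
\begin{align} \label{eq:amplitude}
  \err(E,\xi)\le 2\,e(\delta\rho)
\end{align}
for all $\delta\ge0$ and all $\xi\in\Sigma(\delta\rho)$.
The factor $2$ cannot be lowered, even for $\rho\equiv1$ and scalar i-IOSS systems.
\end{thm}

\textbf{Proof:}
The function $\gamma(\delta):=e(\delta\rho)\in[0,\infty]$ is nondecreasing, and we may assume $\gamma(0)<\infty$.
Let $\Delta\subset[0,\infty)$ be the countable set of all rationals and all points at which $\gamma$ is not right-continuous.
Enumerate the triples $(\delta_i,r_i,R_i)$ with $\delta_i\in\Delta$, rational $r_i>\gamma(\delta_i)$, and $R_i\in\Nn$.
Choose $E_i$ with error below $r_i$ on $\Sigma(\delta_i\rho)$.
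Call $i$ active for a record if that record is produced by some $\eta\in\Sigma(\delta_i\rho)$ with $|x_\eta(0),\bar x|\le R_i$.
Let $E$ be given by Lemma~\ref{lem:merge}.

Let $i$ survive along $\xi$.
The triples $(x(0),w,v)$ that obey the bounds $R_i$ and $\delta_i\rho$ form a compact set.
Those that reproduce $D_t(\xi)$ under the input $u_\xi$ form nonempty closed subsets, which decrease in $t$.
Hence some $\eta_i\in\Sigma(\delta_i\rho)$ satisfies $\eta_i\sim_\infty\xi$.
In a nonempty finite set $I$ of surviving indices, pick $i$ with the smallest $\delta_i$.
Then $\eta_i\in\Sigma(\delta_j\rho)$ for all $j\in I$, so the hypothesis of Lemma~\ref{lem:merge} holds.

For $\xi\in\Sigma(\delta\rho)$, every $i$ with $\delta_i\ge\delta$ and $R_i\ge|x_\xi(0),\bar x|$ survives, and~\eqref{eq:merge} gives $\err(E,\xi)\le2r_i$.
By the choice of $\Delta$, the infimum of these $r_i$ is $\gamma(\delta)$.

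For sharpness, consider $x(t+1)=x(t)$ and $y(t)=x(t)+|v(t)|$ on $\Rr$ with $\rho\equiv1$.
The informed estimate $y(t-1)-\delta/2$ shows $e(\delta\rho)\le\delta/2$.
An estimator satisfying~\eqref{eq:amplitude} with any finite factor must converge to $0$ on the data $y\equiv0$, because $e(0)=0$.
The solution $x\equiv-\delta$, $v\equiv\delta$ has the same data and thus the error $\delta$.
\qed

\begin{rem}
At a fixed time, a factor of two is the classical ratio of diameter to radius in optimal recovery, see~\cite{TraubEtAl}.
That argument does not give Theorem~\ref{thm:amplitude}, since the settling times of the informed estimators depend on the solution.
For the system in Remark~\ref{rem:deadzone} below, $e(0)=0$, although every estimator has a worst-case error of at least $1/2$ on $\Sigma(0)$ at every fixed time.
\end{rem}

\section{Estimation with Unknown Decay Rate} \label{sec:rate}

We now let the shape of the envelope be unknown.
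The benchmark is the following property.

\begin{defn}[Informed Estimability] \label{defn:informed}
A system is estimable with a priori knowledge if, for every $\rho\in c_0$, some estimator converges on $\Sigma(\rho)$.
\end{defn}

In contrast to the amplitude, the decay rate cannot always be traded for a constant factor.

\begin{exmp} \label{ex:compact}
On $\Xs=[0,1]\times(\Rr/2\pi\mathbb{Z})$ with $\Vs=\Ys=\mathbb{C}$, consider
\begin{align*}
  \theta(t+1)&=\theta(t),\\
  \phi(t+1)&=\phi(t)+\theta(t)+\sin^2(\phi(t)/2),\\
  y(t)&=\theta(t)\,\mathrm{e}^{\mathrm{i}\phi(t)}+v(t).
\end{align*}
For $\theta=0$, the angle map is increasing on $[0,2\pi]$ and fixes only the endpoints, so $\phi(t)\to0$ on the circle.
For $\theta>0$, the increments of $\phi$ lie in $[\theta,2]$, so $\phi$ visits $[\pi/2,3\pi/2]$ infinitely often.

Given $\rho\in c_0$, return $(0,0)$ if $|y(t-1)|\le\rho(t-1)$.
Otherwise, apply the dynamics to $(\min\{|y(t-1)|,1\},\arg y(t-1))$.
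The first rule is always used if $\theta=0$, and the second is eventually used if $\theta>0$.
In both cases the estimate converges, so the system is estimable with a priori knowledge.

Suppose that $E$ converges on $\Sigma(c_0)$.
We build an output in stages $k=1,2,\dots$.
In stage $k$, continue with the noise-free output of the trajectory that starts at $(1/k,0)$ at time $0$.
If this stage lasted forever, that trajectory would explain the data with finitely supported noise.
Hence the estimate of $\phi$ is farther than $1$ from $0$ at some later time, and there we start the next stage.
The resulting output tends to zero.
It is thus produced by $x\equiv(0,0)$ with the vanishing noise $v=y$, and $E$ does not converge on this solution.
\end{exmp}

Waiting arguments of this kind are familiar from inductive inference~\cite{Gold} and from the prediction of ergodic processes~\cite{GyorfiEtAl}.
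By~\cite{KM}, the system in Example~\ref{ex:compact} cannot be i-IOSS.
The next definition describes the disturbance classes on which such a failure is impossible.

\begin{defn}[Cost-Bounded Class] \label{defn:cost}
A disturbance class $\Dc$ is cost-bounded if there are continuous functions $\Phi_t:[0,\infty)^t\to[0,\infty)$, $t\ge1$, such that
\begin{align*}
  \Phi(a):=\sup_{t\ge1}\Phi_t(a(0),\dots,a(t-1))
\end{align*}
is finite for all $a\in\Dc$ and infinite for all $a\notin c_0$.
\end{defn}

The following description is in the spirit of Mazur's representation of $F_\sigma$-ideals~\cite{Mazur}.

\begin{lem} \label{lem:cost}
For a disturbance class $\Dc$, the following are equivalent:
a) $\Dc$ is cost-bounded;
b) $\Dc$ is covered by countably many closed subsets of $[0,\infty)^{\Nn}$ that are contained in $c_0$;
c) the same holds with compact sets.
\end{lem}

\textbf{Proof:}
The sets $\{\Phi\le n\}$ show that a) implies b).
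Intersecting with the sets $[0,m]^{\Nn}$, $m\in\Nn$, gives c).
Given c), we may take the compact sets $K_0\subseteq K_1\subseteq\dots$ nonempty and increasing.
Put
\begin{align*}
  d_{n,t}(a)&:=\min_{b\in K_n}\max_{j<t}|a(j)-b(j)|,\\
  \Phi_t&:=\sum_{n=0}^t\min\{1,\,t\,d_{n,t}\}.
\end{align*}
On $K_m$ we have $\Phi\le m$.
If $a$ lies in no $K_n$, then each $d_{n,t}(a)$ is nondecreasing in $t$ and, by compactness, eventually positive.
Hence $\Phi(a)=\infty$.
\qed

Each $\Dc_\sigma$ is cost-bounded, with $\Phi_t=\sum_{j<t}\sigma(a(j))$.
By Lemma~\ref{lem:cost}, so are countable unions of such classes, for instance the class of all sequences that are $p$-summable for some finite $p$.
The class $c_0$ is not cost-bounded.
Otherwise, by Baire's theorem for the supremum metric, one of the closed sets in b) would contain a ball of $c_0$, and hence also pointwise limits that do not vanish.
The same argument applies to the vanishing sequences that are eventually supported on a given infinite set of times, however sparse.

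It turns out that one system serves as a test for all classes.
It has $\Xs=\Rr^3$, $\Us=[0,1]$, $\Ws=\{0\}$, $\Vs=\Rr$, $\Ys=\Rr^2$, and
\begin{align} \label{eq:test}
  f=\begin{pmatrix}2x_1\\ x_2/2\\ x_1x_2u\end{pmatrix},\quad
  h=\begin{pmatrix}x_1\\ u\tanh(x_1x_2)+v\end{pmatrix}.
\end{align}

\begin{thm}[Value of the Decay Rate] \label{thm:main}
Let $\Dc$ be a disturbance class that is a Borel subset of $[0,\infty)^{\Nn}$.
The following are equivalent.
\begin{itemize}
\item[a)] $\Dc$ is cost-bounded.
\item[b)] Every system satisfies
\begin{align} \label{eq:four}
  e(\Dc)\le4\sup_{\rho\in c_0}e(\rho).
\end{align}
\item[c)] Every system that is estimable with a priori knowledge has an estimator that converges on $\Sigma(\Dc)$.
\item[d)] System~\eqref{eq:test} has an estimator that converges on $\Sigma(\Dc)$.
\end{itemize}
For $\Dc=\Dc_\sigma$, the supremum in~\eqref{eq:four} may be restricted to $\rho\in\Dc_\sigma$.
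\end{thm}

The proof uses the theorem of Kechris, Louveau, and Woodin, see~\cite[Theorem~21.22]{Kechris}, in the following form.
Let $A$ and $B$ be disjoint subsets of a Polish space, with $A$ Borel.
Suppose that no countable union of closed sets contains $A$ and is disjoint from $B$.
Then there is a set $C\subseteq A\cup B$, homeomorphic to the Cantor set, such that $C\cap B$ is countable and dense in $C$.

\textbf{Proof of Theorem~\ref{thm:main}:}
\emph{a) implies b).}
Let $K_m\subseteq c_0$ be increasing compact sets that cover $\Dc$.
Let $P_m$ be the set of all $(x(0),w,v)$ with $|x(0),\bar x|\le m$ and disturbance magnitude in $K_m$.
Each $P_m$ is compact and metrizable, so the disjoint union $P$ of these sets has a complete separable metric in which each $P_m$ is open and closed.
Every solution in $\Sigma(\Dc)$ is represented in $\Omega_P$, and $a_\xi\in c_0$ for all $\xi\in\Omega_P$.

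Let the supremum in~\eqref{eq:four} be finite and smaller than $\epsilon/4$.
By Proposition~\ref{prop:decoy}, it suffices to exclude an $\epsilon$-deceptive set $S\subseteq\Omega_P$.
Suppose there is one.
After intersecting it with a suitable $P_m\times\Us^{\Nn}$, we may assume that its parameters lie in one $P_m$.
Below, open means relatively open in $S$.

We first show the following.
\begin{itemize}
\item[($*$)] For every $T$, each nonempty open set $O$ has two members with an $\epsilon/2$-conflict at some $t\ge T$.
\end{itemize}
Suppose this fails for $O$ and $T$.
Choose a nonempty open $O'$ with closure in $O$, a decoy $\eta$ for $O'$, and $\xi_k\in O'$ that have $\epsilon$-conflicts with $\eta$ at times $t_k\to\infty$.
Along a subsequence, the parameters of the $\xi_k$ converge in $P_m$.
Since $\xi_k\sim_{t_k}\eta$, this subsequence is Cauchy for~\eqref{eq:metric}.
Its limit $\xi$ lies in $O$ and satisfies $\xi\sim_\infty\eta$.
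For $t_k\ge T$, we have $\xi_k\sim_{t_k}\xi$ and therefore $|x_{\xi_k}(t_k),x_\xi(t_k)|\le\epsilon/2$.
It follows that $|x_\xi(t_k),x_\eta(t_k)|>\epsilon/2$.
Thus every estimator has error at least $\epsilon/4$ on $\xi$ or on $\eta$.
This gives $e(\rho)\ge\epsilon/4$ for $\rho=\max\{a_\xi,a_\eta\}\in c_0$, a contradiction.

Next, we construct times $T_0<T_1<\dots$ and nonempty open sets $O_s$, indexed by binary words $s$, such that for all words of length $n$:
\begin{itemize}
\item[(i)] $O_s$ has diameter at most $2^{-n}$ and contains the closures of $O_{s0}$ and $O_{s1}$;
\item[(ii)] at some time $t_s\ge n$, every member of $O_{s0}$ has an $\epsilon/2$-conflict with every member of $O_{s1}$;
\item[(iii)] $\sup_{t\ge T_n}a_\xi(t)\le4^{-n}$ for all $\xi\in O_s$.
\end{itemize}
Given $O_s$, property ($*$) provides two conflicting members, and sufficiently small neighborhoods of them satisfy (i) and (ii).
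For (iii), note that the sets $\{\xi\in S:\sup_{t\ge T}a_\xi(t)\le4^{-n}\}$, $T\in\Nn$, are closed and cover $S$.
By Baire's theorem, any nonempty open set can be shrunk to a nonempty open subset of one of them.
There are finitely many words of length $n$, so a common $T_n$ exists.

By (i) and completeness, each infinite binary word $z$ determines a solution $\xi_z$ that lies in $O_s$ for all prefixes $s$ of $z$.
Let $\rho(t):=\sup_za_{\xi_z}(t)$.
This is finite since $K_m$ is compact, and $\rho\in c_0$ by (iii).
Now let $E$ be any estimator.
By (ii), its error at time $t_s$ exceeds $\epsilon/4$ for all members of $O_{s0}$ or for all members of $O_{s1}$.
Always passing to such a successor yields a word $z$ with $\err(E,\xi_z)\ge\epsilon/4$.
Hence $e(\rho)\ge\epsilon/4$, which is again a contradiction.

\emph{The case $\Dc=\Dc_\sigma$.}
Take $K_m=\{a\in[0,m]^{\Nn}:\sum_t\sigma(a(t))\le m\}$.
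It suffices to make both envelopes above belong to $\Dc_\sigma$.
For $\max\{a_\xi,a_\eta\}$ this is clear.
In the construction, replace (iii) by the condition $\sum_{t\ge T_n}\sigma(a_\xi(t))\le4^{-n}$, which is closed as well.
Once $T_n$ is fixed, pick $\zeta_s\in O_s$ for each word $s$ of length $n$, and shrink $O_s$ around $\zeta_s$ so that
\begin{align*}
  \sigma(a_\xi(t))\le\sigma(a_{\zeta_s}(t))+2^{-t}
\end{align*}
for all $\xi\in O_s$ and $t<T_n$.
Each of the $2^n$ solutions $\zeta_s$ obeys the tail bound of level $n-1$.
For $n\ge1$, this gives
\begin{align*}
  \sum_{t=T_{n-1}}^{T_n-1}\sigma(\rho(t))\le2^n4^{-(n-1)}+\sum_{t=T_{n-1}}^{T_n-1}2^{-t},
\end{align*}
and so $\rho\in\Dc_\sigma$.

\emph{b) implies c).}
This follows from Lemma~\ref{lem:merge}.

\emph{c) implies d).}
We show that~\eqref{eq:test} is estimable with a priori knowledge.
The product $\theta:=x_1x_2$ is constant along solutions.
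Given $\rho\in c_0$, let $\hat\theta_t$ be the number of least modulus with
\begin{align*}
  |y_2(j)-u(j)\tanh\hat\theta_t|\le\rho(j)\quad\text{for all } j<t.
\end{align*}
On $\Sigma(\rho)$, it exists and satisfies $|\hat\theta_t|\le|\theta|$.
Use the estimate $(2y_1(t-1),\,0,\,\hat\theta_tu(t-1))$.
The first component is exact, and $x_2(t)\to0$.
The third error is $|\hat\theta_t-\theta|\,u(t-1)$, which vanishes if $u\in c_0$.
Otherwise, there is $c>0$ with $u(j)\ge c$ for infinitely many $j$.
For these $j$ and all $t>j$, we have $|\tanh\hat\theta_t-\tanh\theta|\le2\rho(j)/c$.
Hence $\hat\theta_t\to\theta$, and the error vanishes again.

\emph{d) implies a).}
Suppose that $E$ converges on $\Sigma(\Dc)$ for~\eqref{eq:test} and that $\Dc$ is not cost-bounded.
By Lemma~\ref{lem:cost}, the theorem quoted above applies to $A=\Dc$ and $B=[0,\infty)^{\Nn}\setminus c_0$.
Let $C$ be the resulting Cantor set, and write $C\cap B=\{b_0,b_1,\dots\}$.

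Put $y_1(t)=2^t$.
We construct times $0=t_0<t_1<\dots$, nonempty sets $C=C_0\supseteq C_1\supseteq\dots$ that are open and closed in $C$, and data $u,y_2$ such that
\begin{align} \label{eq:dominated}
  0\le y_2(t)\le a(t)\quad\text{for all } t<t_k,\ a\in C_k.
\end{align}
Given $C_k$ and the data before $t_k$, choose $b\in C_k\cap B$.
There is $c\in(0,1]$ for which $I:=\{t\ge t_k:b(t)>c\}$ is infinite.
For $t\ge t_k$, tentatively put $u(t)=c$ on $I$, $u(t)=0$ off $I$, and $y_2(t)=u(t)\tanh(1/c)$.
These data are produced by the initial state $(1,1/c,0)$ with a noise that is zero from $t_k$ on.
This solution lies in $\Sigma(\Dc)$ and has $x_3(t+1)=1$ for $t\in I$.
Hence the estimate of $x_3$ exceeds $1/2$ at some time $t_{k+1}>t_k$.
Keep the data before $t_{k+1}$.

The set of all $a\in C_k$ with $a(t)>c$ for all $t\in I$, $t<t_{k+1}$, is a neighborhood of $b$ in $C$.
As $C$ is a Cantor set, this neighborhood contains a nonempty open and closed set $C_{k+1}$ with $b_k\notin C_{k+1}$.
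This preserves~\eqref{eq:dominated}.

By compactness, some $a$ lies in all $C_k$.
It differs from every $b_k$, so $a\in\Dc$.
The complete data are produced by the initial state $(1,0,0)$ with $v=y_2$, and this solution lies in $\Sigma(\Dc)$ by~\eqref{eq:dominated}.
It has $x_3\equiv0$, whereas the estimate of $x_3$ exceeds $1/2$ at $t_1,t_2,\dots$.
This contradicts the convergence of $E$.
\qed

For classes that do not distinguish between time instants, the cost can always be taken to be a sum of identical stage costs.

\begin{cor} \label{cor:symmetric}
Let $\Dc$ be a Borel disturbance class that is invariant under permutations of $\Nn$.
Then statements a)--d) of Theorem~\ref{thm:main} hold if and only if $\Dc\subseteq\Dc_\sigma$ for some $\sigma\in\Kc$.
\end{cor}

\textbf{Proof:}
Subclasses of $\Dc_\sigma$ are cost-bounded.
Conversely, let compact sets $K_n\subseteq c_0$ cover $\Dc$.
By compactness, for each $k\ge1$ there is $N_{n,k}\ge1$ such that every member of $K_n$ is smaller than $1/k$ at some even time $t<N_{n,k}$.
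Put $N_k:=\max_{n\le k}N_{n,k}$, and choose $\sigma\in\Kc$ with $\sigma(1/k)\le2^{-k}/N_{k+1}$ for all $k\ge1$.

Let $a\in\Dc$ have infinite support, and list its positive entries as $a^*(0)\ge a^*(1)\ge\dots$.
Some permutation of $a$ agrees with $a^*$ at all even times, and it lies in some $K_n$.
Hence, for $k\ge n$, fewer than $N_{k+1}$ entries of $a$ are at least $1/(k+1)$.
For large $k$, the entries in $[1/(k+1),1/k)$ thus contribute at most $2^{-k}$ to $\sum_t\sigma(a(t))$.
Only finitely many positive entries remain, so $a\in\Dc_\sigma$.
\qed

\begin{rem}
Corollary~\ref{cor:symmetric} explains the roles of the hypotheses in the two FIE theories discussed in the introduction.
Among permutation-invariant Borel classes, summability with respect to a known stage cost, as in~\cite{RawlingsJi}, is the weakest assumption that can replace a known envelope for all systems.
Convergence on all of $c_0$, as in~\cite{KM}, must therefore draw on a property of the system beyond Definition~\ref{defn:informed}.
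No choice of cost function or estimator structure can avoid this.
\end{rem}

\section{Full Information Estimation on Compact Sets} \label{sec:FIE}

Neither Example~\ref{ex:compact} nor~\eqref{eq:test} has a process disturbance.
On compact sets, the gap between informed and uninformed estimators closes if the process disturbance acts in every direction.
Write $F(x,u):=f(x,u,0)$.

\begin{assum} \label{ass:full}
The sets $\Xs$ and $\Us$ are compact.
For every $\delta>0$ there is $\delta'>0$ such that, for all $x,x'\in\Xs$ and $u\in\Us$ with $|x',F(x,u)|\le\delta'$, some $w$ with $|w|\le\delta$ satisfies $f(x,u,w)=x'$.
\end{assum}

This holds, for instance, if $\Us$ is compact, $\Xs\subset\Rr^n$ is compact and convex, $\Ws=\Rr^n$, and $f(x,u,w)$ is the projection of $F(x,u)+w$ onto $\Xs$.

Following Conley~\cite{Conley}, we write $x\rightsquigarrow x'$ if for every $\delta>0$ there are states $x=x_0,\dots,x_k=x'$, $k\ge1$, and inputs $u_j$ with $|x_{j+1},F(x_j,u_j)|\le\delta$.
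This relation is transitive, and it is closed because $F$ is uniformly continuous.
Hence the set of recurrent transitions
\begin{align*}
  \Rc:=\{(x,u)\in\Xs\times\Us : F(x,u)\rightsquigarrow x\}
\end{align*}
is closed.
It is nonempty, and every $\xi\in\Sigma(c_0)$ satisfies
\begin{align} \label{eq:toR}
  \dist((x_\xi(t),u_\xi(t)),\Rc)\to0.
\end{align}
To see this, let $(x,u)$ be the limit of $(x_\xi(t),u_\xi(t))$ along times $t_0<t_1<\dots$.
The segments of $x_\xi$ from $t_k+1$ to $t_{k+2}$ are chains whose defects tend to zero and whose endpoints tend to $F(x,u)$ and $x$.
Thus $(x,u)\in\Rc$, and compactness gives~\eqref{eq:toR}.

We add the distance to $\Rc$ as a stage cost to the max-based time-discounted FIE of~\cite{KM}.

\begin{defn}[FIE with Recurrence Cost] \label{defn:FIE}
Fix $A>1$, and for a solution $\eta$ let
\begin{align*}
  \ell_\eta(j)&:=\max\{a_\eta(j),\,\dist((x_\eta(j),u_\eta(j)),\Rc)\},\\
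  J_t(\eta)&:=\max\Big\{2^{-t}|x_\eta(0),\bar x|,\,\max_{1\le\tau\le t}2^{-\tau}\ell_\eta(t-\tau)\Big\}.
\end{align*}
Among the solutions that produce the observed record of length $t$, choose $\eta$ whose cost $J_t$ is at most $A$ times the infimum.
The estimate is $\hat x(t):=x_\eta(t)$.
\end{defn}

Such an $\eta$ exists.
This is clear if the infimum is positive.
If it is zero, then by continuity it is attained by the undisturbed solution that starts at $\bar x$.

\begin{thm}[Convergence of FIE] \label{thm:FIE}
Under Assumption~\ref{ass:full}, the following are equivalent.
\begin{itemize}
\item[a)] The system is estimable with a priori knowledge.
\item[b)] Any two undisturbed solutions defined for $t\le0$ that have the same inputs and outputs and satisfy $(x(t),u(t))\in\Rc$ for all $t<0$ have the same state at $t=0$.
\item[c)] The FIE of Definition~\ref{defn:FIE} converges on $\Sigma(c_0)$.
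\end{itemize}
In this case, there is $\kappa\in\Kc$ such that all solutions $\xi$ satisfy
\begin{align} \label{eq:FIEbound}
  |x_\xi(t),\hat x(t)|\le\kappa(AJ_t(\xi))\quad\text{for all } t\in\Nn.
\end{align}
\end{thm}

\textbf{Proof:}
\emph{a) implies b).}
Let the state sequences $p,q$ with common input $u$ violate b), and put $\epsilon:=|p(0),q(0)|>0$.
Then $p(t)\ne q(t)$ for all $t\le0$.

Suppose first that $\inf_t|p(t),q(t)|>0$.
A subsequence of the shifts $(p,q,u)(\cdot-k)$ converges pointwise on $\Nn$ as $k\to\infty$.
The limit gives two undisturbed solutions with the same data whose distance is bounded away from zero.
This contradicts a) for $\rho=0$.

Otherwise, there are $t_k\to-\infty$ and $z\in\Xs$ with $p(t_k)\to z$ and $q(t_k)\to z$.
Since $p(t+1)\rightsquigarrow p(t)$ for all $t<0$, we obtain $p(0)\rightsquigarrow z$, and likewise $q(0)\rightsquigarrow z$.
For each $j\ge1$, we build two loops from $z$ to $z$ with $v=0$ and $|w|\le1/j$.
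For large $k$, both $p(t_k+1)$ and $q(t_k+1)$ are close to $F(z,u(t_k))$, so by Assumption~\ref{ass:full} either can be reached from $z$ in one step with the input $u(t_k)$.
The two loops take these steps, follow $p$ and $q$ up to $p(0)$ and $q(0)$, and return to $z$ along chains, which Assumption~\ref{ass:full} turns into solution segments.
Their data records agree on arrival at $p(0)$ and $q(0)$.

Let $L_j$ be the larger of the two loop lengths.
Define $\rho\in c_0$ by $\rho(t)=1/j$ for $\sum_{i<j}L_i\le t<\sum_{i\le j}L_i$.
Every concatenation of one loop for each $j=1,2,\dots$ lies in $\Sigma(\rho)$.
Given an estimator, we can choose the loops successively so that its error is at least $\epsilon/2$ at each arrival.
This contradicts a).

\emph{b) implies c) and~\eqref{eq:FIEbound}.}
We claim that $\xi_k\sim_{t_k}\eta_k$ and $J_{t_k}(\xi_k),J_{t_k}(\eta_k)\to0$ imply $|x_{\xi_k}(t_k),x_{\eta_k}(t_k)|\to0$.
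Otherwise, pass to a subsequence on which this distance is bounded away from zero and $t_k$ is constant or tends to infinity.
If $t_k$ is constant, then along a further subsequence both solutions converge on $[0,t_k]$ to the same undisturbed solution from $\bar x$, which is impossible.
If $t_k\to\infty$, shift $t_k$ to time $0$ and extract a pointwise convergent subsequence.
The stage costs tend to zero at each fixed negative time, so the limit violates b).

By the claim and the boundedness of $\Xs$, there is $\kappa\in\Kc$ with
\begin{align*}
  |x_\xi(t),x_\eta(t)|\le\kappa(\max\{J_t(\xi),J_t(\eta)\})
\end{align*}
whenever $\xi\sim_t\eta$.
As in~\cite{KM}, the solution chosen by the FIE satisfies $J_t(\eta)\le AJ_t(\xi)$, which gives~\eqref{eq:FIEbound}.
For $\xi\in\Sigma(c_0)$, we have $\ell_\xi(t)\to0$ by~\eqref{eq:toR}, and hence $J_t(\xi)\to0$.

Finally, c) trivially implies a).
\qed

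\begin{rem}
Condition b) is backward distinguishability, known from the theory of Luenberger-type observers~\cite{AndrieuPraly}, restricted to recurrent transitions.
If $\Rc=\Xs\times\Us$, then $\ell_\xi=a_\xi$, and~\eqref{eq:FIEbound} is a max-based RGAS estimate in the sense of~\cite{KM} with the gains $\kappa(A2^{-\tau}r)$.
By Poincar\'e recurrence, this is the case if each $F(\cdot,u)$ preserves a finite measure of full support.
For such systems, Assumption~\ref{ass:full} and the mere convergence of informed estimators already imply the existence of an uninformed RGAS estimator.
\end{rem}

\begin{rem} \label{rem:deadzone}
Theorem~\ref{thm:FIE} also covers systems that are not i-IOSS.
Take $\Xs=[0,1]$, $F(x)=\min\{2x,1\}$ with a projected additive disturbance, and the dead-zone sensor $y=\max\{x-1/2,0\}+v$.
Here $\Rc=\{0,1\}$, and these two equilibria have different outputs, so b) holds.
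However, the undisturbed solutions from $0$ and from $2^{-t}$ have the same record of length $t$ and distance $1$ at time $t$.
Thus the system is not i-IOSS and has no RGAS estimator, while the FIE of Definition~\ref{defn:FIE} converges for all vanishing disturbances.
\end{rem}

\section{Conclusions} \label{sec:conclusions}

For continuous systems on proper metric spaces, the two usual kinds of a priori knowledge differ sharply in their effect on the worst-case asymptotic error.
The amplitude of the disturbances is worth at most a factor of two, whereas the decay rate may be necessary for convergence.
Theorem~\ref{thm:main} shows that, among Borel disturbance classes, known vanishing envelopes can be dispensed with for all systems exactly on the cost-bounded ones.
In the permutation-invariant case, these are the subclasses of the summable classes of the classical FIE theory.
Under Assumption~\ref{ass:full}, no restriction on the vanishing disturbances is needed, and FIE with one additional stage cost converges whenever convergence is possible.

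We do not know the best constant in~\eqref{eq:four}.
Moreover, the estimators in Theorems~\ref{thm:amplitude} and~\ref{thm:main} come without transient bounds, and we make no claim about their measurability or computability.
Finding further system classes in which they can be replaced by explicit FIE or MHE schemes remains open.

\end{document}
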